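\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\cH}{\mathcal H}
\newcommand{\W}{\mathcal W}
\newcommand{\K}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\ball}{\mathbb B}
\newcommand{\reals}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\CH}{\mathrm{CH}}
\newcommand{\dist}{\mathrm{Dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Computational--Statistical Gap in Gradient Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

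\begin{document}
\maketitle

\begin{abstract}
We determine how much data is needed to boost a weak learner for linear losses into a strong learner for convex losses, in the black-box model of Hazan and Singh. Suppose the weak learner has edge $\gamma$ and additive error $\eps$ on samples of size $m\gtrsim1/\eps^2$. Then $\Theta(m/\eps)$ examples are necessary and sufficient to reach the limiting excess risk $O(\eps/\gamma)$, in every dimension. For boosters that make subexponentially many calls to the weak learner, the answer in high dimension is $\Theta(m/\eps^2)$.

In the worst case, then, an efficient booster gains nothing by reusing data, although an inefficient one gains a polynomial factor. For a weak learner with error of order $1/\sqrt m$, the two optimal rates on $n$ examples are $n^{-1/3}$ and $n^{-1/4}$. The separation is unconditional. It comes from a weak learner that reads, in the gradients it receives, which examples were used to compute them. We also show that the gap closes in every fixed dimension.
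\end{abstract}

\section{Introduction}

A boosting algorithm turns a learner that is slightly better than guessing into an accurate one \cite{schapire}. Gradient boosting \cite{friedman} does this for convex losses: it repeatedly linearizes the loss at the current predictor and hands the linear problem to a weak learner. Its appeal is that the hypothesis class is never searched directly, so the class may be enormous and the weak learner may be any heuristic.

Hazan and Singh \cite{HS} showed how general this method is. It works for vector-valued decisions, for every convex decision set, and for weak learners that achieve only a $\gamma$ fraction of the optimum. In their online algorithm, every copy of the weak learner learns from every example, so adding copies costs only computation. Their statistical algorithm asks less of the weak learner, but it draws a new batch of examples in each round. Reaching its limiting accuracy takes about $1/\eps^2$ batches, where $\eps$ is the additive error of the weak learner.

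This looks wasteful, since boosting in practice runs all its rounds on one training set. The usual justification for such reuse is a capacity bound on the weak hypotheses, which a black box does not provide. We ask what follows from the weak learning guarantee alone. How many more examples does strong learning need than weak learning, and can an efficient booster manage with that many?

We answer both questions up to absolute constants. The true overhead is $1/\eps$. In high dimension, however, any booster that improves on $1/\eps^2$ by more than a constant factor must call the weak learner exponentially many times.

\subsection{Setting and contributions}

Let $\ball$ be the Euclidean unit ball of $\reals^d$, and let $\K\subseteq\ball$ be a closed convex decision set containing the origin. A class $\cH$ consists of maps from a context set $\cC$ to $\K$, and $\CH(\cH)$ is its convex hull. Examples $(f,c)$ are drawn from a distribution $\D$, where $c\in\cC$ and $f:\reals^d\to\reals$ is convex and $1$-Lipschitz. The risk of a predictor $h$ is $F(h)=\E_{\D}f(h(c))$, and its excess risk is $F(h)-\inf_{h^\star\in\CH(\cH)}F(h^\star)$.

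Up to normalization, the following is the weak contextual optimizer of \cite{HS}. We make the sample size explicit and require the guarantee in expectation.

\begin{definition}\label{def:weak}
A \textbf{$(\gamma,\eps,m)$-weak optimizer} for $\cH$ is an algorithm $\W$ that maps $m$ pairs in $\cC\times\ball$ to a hypothesis $w:\cC\to\K$. For every distribution $\cP$ on $\cC\times\ball$, its output on $m$ independent draws from $\cP$ must satisfy
\[
\E_w\,\E_{(c,g)\sim\cP}\ip{g}{w(c)}\ \le\ \gamma\inf_{h\in\cH}\E_{(c,g)\sim\cP}\ip{g}{h(c)}+\eps .
\]
\end{definition}

A \emph{booster} knows $\cC$, $\K$, $m$ and $\gamma,\eps\in(0,1]$, and has access to $\cH$ only through $\W$. It receives $n$ independent examples and a test context, and outputs a point of $\K$. It may call $\W$ on arbitrary lists of pairs, adaptively, and also after seeing the test context. Each call returns an entire hypothesis. We count the calls made for training and one prediction, and all other computation is free.

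Let $\cE(n,q)$ be the smallest expected excess risk that a booster with $n$ examples and $q$ calls can guarantee over all instances $(\cC,\K,\cH,\W,\D)$ in dimension $d$. Define
\[
r_2=\max\Big\{\eps,\Big(\frac{\eps m}{n}\Big)^{1/2}\Big\},\qquad
r_3=\max\Big\{\eps,\Big(\frac{\eps m}{n}\Big)^{1/3}\Big\}.
\]

\begin{theorem}[Main]\label{thm:main}
Let $n\ge m\ge108/\eps^2$. In every dimension,
\[
\boxed{\ \cE(n,\infty)=\Theta\big(\min\{1,\ r_2/\gamma\}\big).\ }
\]
If $q\ge1/\eps^2$ and $d\ge2^{13}\eps^{-4}\log(2qm)$, then
\[
\boxed{\ \cE(n,q)=\Theta\big(\min\{1,\ r_3/\gamma\}\big).\ }
\]
The implied constants are absolute.
\end{theorem}

The first rate reaches the floor $\eps/\gamma$ at $n=m/\eps$, and the second at $n=m/\eps^2$. Three further points complete the picture.
\begin{enumerate}
\item The lower bound for efficient boosters holds for noiseless regression with the loss $\|x-y\|$, a known context distribution and a deterministic weak optimizer. The dimension it needs grows only logarithmically with $m$ and $q$.
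\item The gap persists if the booster may choose any $m\le n$ in each call, with error of order $1/\sqrt m$. This is the scaling suggested in \cite{HS}, for which their theorem gives excess risk $O(n^{-1/4}/\gamma)$. That rate is optimal for efficient boosters, while the minimax rate is $\Theta(n^{-1/3}/\gamma)$ (Corollary~\ref{cor:curve}).
\item High dimension is necessary for the gap. Polynomially many calls give excess risk $6d\,r_2/\gamma$ (Theorem~\ref{thm:lowdim}). In particular, the minimax rate of scalar gradient boosting can be attained efficiently.
\end{enumerate}

\subsection{Related Work}

The model is that of \cite{HS}, which builds on online gradient boosting \cite{BHKL}. Our efficient upper bound in Theorem~\ref{thm:main} is their algorithm with smaller batches. We know of no earlier improvement to its sample complexity in this model, and of no earlier lower bound.

For binary classification, sample complexity is usually expressed through the capacity of the weak hypotheses. Larsen and Ritzert \cite{LR} settled the realizable case. The agnostic case was improved in \cite{GS24,GS25} and nearly settled in \cite{CHPS}, with a faster algorithm in \cite{CHP}. These results do not apply to Definition~\ref{def:weak}, which places no restriction on the weak hypotheses.

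The closest work is by Blanc, Hayderi, Koch and Tan \cite{BHKT}, who also compare the sample size of the strong learner with that of the weak learner. They show that smooth boosting needs overhead $\widetilde\Omega(1/\gamma^2)$, and that distribution-independent boosting has overhead $\Theta(1/\gamma)$. They ask whether the latter can be achieved efficiently. We resolve the corresponding question for convex losses: the answer is yes in fixed dimension and no in general. We do not address their realizable Boolean setting. Exponential lower bounds on the number of calls are known for boosting with few parallel rounds \cite{KL}. Here the number of rounds is unrestricted and the scarce resource is data.

Several earlier ideas enter the proofs. Running a learner on a small random part of a fixed sample is the standard conversion from PAC to transductive learning \cite{ADDST,DKY}. Our unrestricted booster uses bagging \cite{breiman}; see \cite{SBW} for its stability in normed spaces and \cite{montasser} for a leave-one-out analysis in robust learning. Our low-dimensional booster uses random playout \cite{cover,CS,RSS}. The idea that reusing a sample lets an adversary identify it comes from adaptive data analysis \cite{HU,SU}. In our case the adversary must also be a correct learner on every distribution, and it has no memory between calls. We build it from random hidden directions, as in oracle lower bounds for convex optimization \cite{nemirovski}, and from the support recovery argument for the Lasso \cite{tropp,wainwright}.

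\section{Improper weak learners and the held-out score}

\subsection{Preliminaries}

Logarithms are natural, and all maps are assumed measurable. We use four simple tools.

\paragraph{Dilution.} Fix $c_0\in\cC$ and $p\in(0,1]$. A \emph{$p$-diluted call} on $\cP$ fills each of the $m$ slots independently, with a draw from $\cP$ with probability $p$ and with $(c_0,0)$ otherwise. Apply Definition~\ref{def:weak} to this mixture and divide by $p$. By linearity,
\begin{equation}\label{eq:dilute}
\E_w\E_{\cP}\ip{g}{w(c)}\le\gamma\,\E_{\cP}\ip{g}{h(c)}+\eps/p\qquad\text{for all }h\in\CH(\cH).
\end{equation}

\paragraph{Extension.} As in \cite{CO,HS}, let $\hat f(x)=f(x)+\dist(x,\K)$. This function is convex and $2$-Lipschitz. Writing $\Pi_\K$ for Euclidean projection, we have
\begin{equation}\label{eq:ext}
\hat f=f\text{ on }\K,\qquad f(\Pi_\K(x))\le\hat f(x)\text{ on }\reals^d.
\end{equation}

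\paragraph{Random placement.} Let $T=n+1$. Insert the test example at a uniformly random position $i\in[T]$ among the training examples. The resulting sequence $(f_t,c_t)_{t\le T}$ is i.i.d.\ and independent of $i$, and the booster knows all of it except $f_i$. Suppose $x_1,\dots,x_T$ are defined from this sequence and independent coins, and each $x_t$ can be computed without $f_t$. Then the booster can output $x_i$, and its expected risk minus $F(h)$ equals
\begin{equation}\label{eq:place}
\frac1T\,\E\sum_{t=1}^T\big(f_t(x_t)-f_t(h(c_t))\big).
\end{equation}

\paragraph{Spherical caps.} If $v$ is uniform on the unit sphere of a $D$-dimensional subspace and $\|e\|\le1$, then for all $t>0$ (see \cite{ball})
\begin{equation}\label{eq:cap}
\Pr\big[|\ip ev|>t\big]\le2\exp(-Dt^2/2).
\end{equation}

\subsection{The held-out score}

A weak optimizer may memorize its input, so we score it only on positions it was not given. Fix contexts $c_1,\dots,c_T$ and let $p=\min\{1,\sqrt{T\eps/m}\}$. For $g=(g_1,\dots,g_T)\in\ball^T$, make a $p$-diluted call on the distribution of $(c_t,g_t)$ with $t$ uniform in $[T]$. Let $J$ be the set of positions drawn and $w$ the hypothesis returned.

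\begin{definition}
The \textbf{held-out score} of $g$ is $\Phi(g)=\E\sum_{t\notin J}\ip{g_t}{w(c_t)}$.
\end{definition}

One call gives an unbiased estimate of $\Phi(g)$ with absolute value at most $T$. For sequences we write $\ip gx=\sum_t\ip{g_t}{x_t}$, and we identify a predictor $h$ with $(h(c_t))_{t\le T}$.

\begin{lemma}\label{lem:score}
The held-out score has the following properties.
\begin{enumerate}
\item $\Phi(g)\le\gamma\ip gh+2Tr_2$ for all $g\in\ball^T$ and $h\in\CH(\cH)$.
\item If $g_1,\dots,g_T$ are independent with mean zero, then $\E\Phi(g)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:dilute}, the sum over all positions has expectation at most $\gamma\ip gh+T\eps/p$. Removing the positions in $J$ changes this by at most $\E|J|\le pm$. If $p<1$, then $T\eps/p+pm=2\sqrt{T\eps m}\le2Tr_2$. If $p=1$, then $m\le T\eps$, and the same bound holds. For the second claim, condition on the positions drawn. If $t\notin J$, then $w$ is independent of $g_t$.
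\end{proof}

\section{Algorithm and Main Theorems}

Algorithm~\ref{alg:heldout} uses the held-out score to build a convex regularizer $\Lambda$. By Lemma~\ref{lem:score}, $\Lambda$ is small on $\CH(\cH)$ and penalizes correlation with random signs. Controlling linear losses in this way does not give uniform convergence for convex losses in high dimension \cite{SSSS}. The algorithm therefore averages regularized minimizers over subsets of the data.

\begin{algorithm}[h]
\caption{\textbf{HoBo} = Held-out Boosting}
\label{alg:heldout}
\begin{algorithmic}[1]
\STATE Input: weak optimizer $\W$, $n$ examples, a test context.
\STATE Place the test context at a uniformly random position $i\in[T]$.
\STATE Take an $\eps$-net $\cN\subseteq\ball$ of $\ball$ with $\cN=-\cN$ and $|\cN|\le2(3/\eps)^d$.
\FOR{$g\in\cN^T$}
\STATE Let $\hat\Phi(g)$ be the average of $\lceil2\eps^{-2}\log(2|\cN|^T)\rceil$ independent estimates of $\Phi(g)$.
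\ENDFOR
\STATE Define $\Lambda(x)=\max_{g\in\cN^T}\{\hat\Phi(g)/\gamma-\ip gx\}$.
\FOR{$I\subseteq[T]\setminus\{i\}$}
\STATE Let $x^I$ be the least-norm minimizer of $\sum_{t\in I}f_t(x_t)+\Lambda(x)$ over $x\in\K^T$.
\ENDFOR
\STATE Return the average of $x^I_i$ over all $I\subseteq[T]\setminus\{i\}$.
\end{algorithmic}
\end{algorithm}

The first two theorems give the rate with unlimited calls.

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:heldout} makes $\exp(O(nd\log(2/\eps)))$ calls and has expected excess risk at most $10r_2/\gamma$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $n\ge m$ and $d\ge1$. Every booster, even one that knows $\cH$, has expected excess risk at least $\frac12\min\{1,r_2/\gamma\}$ on some instance.
\end{theorem}

The next two give the rate for efficient boosters.

\begin{theorem}[after \cite{HS}]\label{thm:fresh}
There is a booster that makes at most $1/\eps^2$ calls, uses each example at most once, and has expected excess risk at most $18r_3/\gamma+4/n$.
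\end{theorem}

\begin{theorem}[Main lower bound]\label{thm:hard}
Let $n\ge m\ge108/\eps^2$, $q\ge1$ and $d\ge2^{13}\eps^{-4}\log(2qm)$. Every booster with $n$ examples and $q$ calls has expected excess risk at least
\[
\frac1{320}\min\{1,\ r_3/\gamma\}
\]
on some instance with $\K=\ball$.
\end{theorem}

These four statements imply Theorem~\ref{thm:main}. Indeed, predicting the origin has excess risk at most $1$, and $1/n\le r_3$ when $n\ge1/\eps^2$.

\section{Analysis}

This section proves Theorems~\ref{thm:upper}--\ref{thm:fresh}. The main lower bound is proved in Section~\ref{sec:hard}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The number of calls follows from the size of the net. Let $\Delta=\max_{g\in\cN^T}|\hat\Phi(g)-\Phi(g)|$. Hoeffding's lemma and the sub-Gaussian maximal inequality give $\E\Delta\le\eps T$.

Fix all $T$ examples, the estimates $\hat\Phi$, and $h\in\CH(\cH)$. Define $x^I$ as in the algorithm for every $I\subseteq[T]$. Let $\sigma$ be uniform in $\{\pm1\}^T$, put $I=\{t:\sigma_t=1\}$, and set
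\[
x_t^-=\E_\sigma[x^I_t\mid t\notin I],\qquad x_t^+=\E_\sigma[x^I_t\mid t\in I].
\]
The algorithm outputs $x_i^-$, and $x_t^+-x_t^-=2\E_\sigma[\sigma_tx_t^I]$. Choose $g_t\in\partial f_t(x_t^-)$. These vectors do not depend on $\sigma$. Write $\sigma g=(\sigma_tg_t)_{t\le T}$. The subgradient inequality and then Jensen's inequality give
\[
\sum_tf_t(x_t^-)\le\sum_tf_t(x_t^+)-\sum_t\ip{g_t}{x_t^+-x_t^-}
\le2\,\E_\sigma\Big[\sum_{t\in I}f_t(x^I_t)-\ip{\sigma g}{x^I}\Big].
\]
Round each $g_t$ to a nearest point $g_t'\in\cN$. Since $\sigma g'\in\cN^T$,
\[
-\ip{\sigma g}{x^I}\le\eps T-\ip{\sigma g'}{x^I}\le\eps T+\Lambda(x^I)+\frac{\Delta-\Phi(\sigma g')}{\gamma}.
\]
By Lemma~\ref{lem:score}, $\E_\sigma\Phi(\sigma g')=0$ and $\Lambda(h)\le(2Tr_2+\Delta)/\gamma$. Comparing the minimizer $x^I$ with $h$, we obtain
\begin{align*}
\sum_tf_t(x_t^-)&\le2\,\E_\sigma\Big[\sum_{t\in I}f_t(h(c_t))+\Lambda(h)\Big]+2\eps T+\frac{2\Delta}\gamma\\
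&\le\sum_tf_t(h(c_t))+2\eps T+\frac{4Tr_2+4\Delta}{\gamma}.
\end{align*}
Take expectations and apply \eqref{eq:place}, using $\eps\le r_2$ and $\gamma\le1$.
\end{proof}

The matching lower bound is a memorization argument. If the hypotheses in $\cH$ are small, a weak optimizer can meet its guarantee by making large predictions on the few contexts it has seen.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\K=\ball$ and $\cC=[2n]$, and let $e_1$ be the first basis vector. For $\alpha\in(0,1]$, let $\cH$ contain all maps $\cC\to\{\pm\alpha e_1\}$, and put $\rho=\gamma\alpha$. We claim that $\cH$ has a weak optimizer with edge $\gamma$, sample size $m$, and error at most
\begin{equation}\label{eq:memo}
\min\{\rho,\ \rho^2n/m\}.
\end{equation}
The zero hypothesis has error at most $\rho$. For the other bound, let $w(c)$ be $-e_1$ times the average of $\ip g{e_1}$ over the input pairs with context $c$, and zero if there are none. Under $\cP$, let $p_c$ be the probability of $c$ and $\mu_c=\E[\ip g{e_1}\mid c]$. Context $c$ is seen with probability $\pi_c=1-(1-p_c)^m\ge mp_c/(1+mp_c)$. Summing over contexts with $p_c>0$, the error is
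\[
\sum_cp_c\big(\rho|\mu_c|-\pi_c\mu_c^2\big)\le\sum_c\frac{p_c\rho^2}{4\pi_c}\le\frac{\rho^2}4\Big(1+\frac{2n}m\Big)\le\frac{\rho^2n}m .
\]
For $\alpha=\min\{1,r_2/\gamma\}$, the quantity \eqref{eq:memo} is at most $\eps$.

Draw $h^\star$ uniformly from $\cH$. Let contexts be uniform, with loss $f(x)=\|x-h^\star(c)\|$, so that $F(h^\star)=0$. The weak optimizer does not depend on $h^\star$. With probability at least $1/2$ the test context is absent from the training set. Its label is then an independent uniform element of $\{\pm\alpha e_1\}$, and every prediction has expected loss at least $\alpha$. Hence some $h^\star$ forces expected risk at least $\alpha/2$.
\end{proof}

For completeness we repeat the argument of \cite{HS} with diluted calls.

\begin{proof}[Proof of Theorem~\ref{thm:fresh}]
If $r_3>1/2$, predict the origin. Otherwise set
\[
p=\eps/r_3,\qquad q=\lfloor1/(2r_3^2)\rfloor\ge1/(4r_3^2),\qquad\delta=2/(\gamma\sqrt q).
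\]
Let $\tilde f(x)=\min_y\{\hat f(y)+\|x-y\|^2/(2\delta)\}$ be the Moreau envelope of $\hat f$. It is convex, $2$-Lipschitz and $1/\delta$-smooth, and $\tilde f\le\hat f\le\tilde f+2\delta$.

Start from $h^0=0$. In round $j=1,\dots,q$, use new examples to make a $p$-diluted call on the distribution of $(c,\frac12\nabla\tilde f(h^{j-1}(c)))$. Given its output $w^j$, set $h^j=(1-\eta_j)h^{j-1}+\eta_jw^j/\gamma$, where $\eta_j=2/(j+1)$. Return $\Pi_\K\circ h^q$.

Suppose first that the supply of examples is unlimited. For $h\in\CH(\cH)$ let $\Delta_j=\E[\tilde f(h^j(c))-\tilde f(h(c))]$. Smoothness, \eqref{eq:dilute} and convexity give
\[
\Delta_j\le(1-\eta_j)\Delta_{j-1}+\eta_j\frac{2\eps}{p\gamma}+\eta_j^2\frac2{\delta\gamma^2}.
\]
By induction, $\Delta_j\le2\eps/(p\gamma)+8/(\delta\gamma^2(j+1))$ for $j\ge1$. By \eqref{eq:ext}, the expected risk exceeds $F(h)$ by at most
\[
2\delta+\Delta_q\le\frac8{\gamma\sqrt q}+\frac{2r_3}\gamma\le\frac{18r_3}\gamma .
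\]
The number of examples used is binomial with mean $qmp\le\eps m/(2r_3^3)\le n/2$. By Chebyshev's inequality it exceeds $n$ with probability at most $2/n$. Predicting the origin in that event adds at most $4/n$ to the risk.
\end{proof}

\section{Lower Bound for Efficient Boosting}\label{sec:hard}

In the hard instance, each training example unlocks one direction that is slightly correlated with the target. The weak optimizer answers with an amplified sum of such directions. This answer is good enough unless the submitted gradients have been corrected along those same directions. But each correction identifies an example that the booster already holds. When many examples are identified, the optimizer meets its guarantee by returning their labels, which tells the booster nothing new. So an example yields one direction, however often it is reused.

\subsection{The instance}

The construction has positive integer parameters $M,N,k$ and real parameters $\rho,\tau>0$, with
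\begin{equation}\label{eq:basic}
N\ge2,\qquad\rho\le\gamma/4,\qquad16\rho^2N\le k,\qquad d\ge2(N+1).
\end{equation}
Let $\K=\ball$. The context set $\cC=[MN]$ is split into $M$ blocks of size $N$. For each context $c$, with block $B$, choose $N+1$ orthonormal vectors $s(c)$ and $u_z(c)$, $z\in B$. Set
\[
y(c)=s(c)+\frac1{\sqrt N}\sum_{z\in B}u_z(c),\qquad h^\star(c)=\frac\rho\gamma\,y(c),\qquad\cH=\{h^\star\}.
\]
Since $\|y(c)\|^2=2$, the map $h^\star$ takes values in $\ball$. Under $\D$ the context is uniform and the loss is $f(x)=\|x-h^\star(c)\|$.

\subsection{The weak optimizer}

The optimizer must find out which directions a gradient uses. Comparing inner products with a threshold could leak the hidden vectors, because the booster can locate a threshold by bisection. We use the Lasso instead. Its decisions will depend only on vectors that the booster already knows.

The \emph{atoms} at $c$ are the vectors $u_z(c)$, $z\in B$, and $y(c)/\sqrt N$. They are linearly independent and have norm at most one. Given a pair $(c,g)$, solve
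\begin{equation}\label{eq:lasso}
\min_\lambda\ \frac12\Big\|g-\sum_a\lambda_aa\Big\|^2+\tau\sum_a|\lambda_a|,
\end{equation}
where $a$ ranges over the atoms at $c$. The solution is unique. In terms of the residual $e=g-\sum_a\lambda_aa$, it is characterized by
\begin{equation}\label{eq:kkt}
|\ip ea|\le\tau\text{ for every }a,\qquad\ip ea=\tau\,\mathrm{sign}(\lambda_a)\text{ whenever }\lambda_a\ne0.
\end{equation}
In particular $\ip e{g-e}\ge0$, so both $e$ and $g-e$ have norm at most one. Write the decomposition as
\begin{equation}\label{eq:decomp}
g=\beta\,y(c)+\sum_{z\in B}\theta_z\,u_z(c)+e.
\end{equation}
Taking inner products of $g-e$ with $s(c)$ and $u_z(c)$ shows that $|\beta|\le1$ and $|\theta_z|\le2$. We say that the pair is \emph{signed} if $\beta\ne0$, and that it \emph{cites} $z$ if $\theta_z\ne0$.

\begin{algorithm}[h]
\caption{The tracing weak optimizer}
\label{alg:trace}
\begin{algorithmic}[1]
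\STATE Input: $m$ pairs. Form two halves of $\ell=\lfloor m/2\rfloor$ pairs each.
\STATE Let $A$ be the set of contexts cited by pairs in the first half.
\STATE Let $A'$ be the set of contexts $c\notin A$ such that the second half contains a signed pair $(c,g)$.
\STATE Let $L=A\cup A'$.
\FOR{each block $B$}
\STATE Let $Z_B$ consist of the $k$ smallest elements of $A'\cap B$ if $|A'\cap B|\ge k$, and be empty otherwise.
\STATE Set $\kappa_B=\frac{\rho\sqrt N}k\big(2-\frac{|L\cap B|}N\big)$.
\STATE For $c\in B\cap L$, set $w(c)=\rho\,y(c)$. For $c\in B\setminus L$, set
\[
w(c)=\frac\rho{\sqrt N}\sum_{z\in L\cap B}u_z(c)+\kappa_B\sum_{z\in Z_B}u_z(c).
\]
\ENDFOR
\STATE Return $w$.
\end{algorithmic}
\end{algorithm}

By \eqref{eq:basic} we have $\rho\sqrt N\le\sqrt k/4$, and so $0\le\kappa_B\le1/(2\sqrt k)$. Hence $\|w(c)\|\le\max\{\sqrt2\rho,\ \rho+\frac12\}\le1$, as required.

\begin{lemma}\label{lem:valid}
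Suppose that
\begin{equation}\label{eq:params}
\eps\le2\rho,\qquad M\le\frac{\eps^2m}{108},\qquad k\le\frac4{\eps\rho},\qquad\tau\le\frac\eps{4\sqrt k}.
\end{equation}
For every choice of the orthonormal vectors and every distribution $\cP$ on $\cC\times\ball$, the output of Algorithm~\ref{alg:trace} satisfies
\[
\E_w\,\E_{(c,g)\sim\cP}\big|\ip g{w(c)-\gamma h^\star(c)}\big|\le\eps .
\]
In particular, it is a $(\gamma,\eps,m)$-weak optimizer for $\cH$.
\end{lemma}

\begin{proof}
The assumptions force $m\ge2$, so $\ell\ge m/3$. Therefore
\begin{equation}\label{eq:ratios}
\sqrt{M/\ell}\le\frac\eps6,\qquad\frac{Mk}\ell\le\frac\eps{9\rho}\le1.
\end{equation}
Let $(c,g)\sim\cP$ be independent of the input, and let $B$ be the block of $c$. If $c\in L$, the error is zero. Otherwise expand $g$ as in \eqref{eq:decomp}. Using $\|y(c)\|^2=2$ and $\ip{y(c)}{u_z(c)}=1/\sqrt N$, we get
\begin{align*}
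\ip g{w(c)-\rho y(c)}={}&-\rho\beta\Big(2-\frac{|L\cap B|}N\Big)\mathbf 1\{Z_B=\emptyset\}
+\kappa_B\sum_{z\in Z_B}\theta_z\\
&-\frac\rho{\sqrt N}\sum_{z\in B\setminus L}\theta_z+\ip e{w(c)-\rho y(c)}.
\end{align*}
We bound the expected absolute value of each of the four terms, restricted to the event $c\notin L$.

\emph{First term.} It has absolute value at most $2\rho$. It contributes only if $(c,g)$ is signed, $c\notin A\cup A'$ and $|A'\cap B|<k$. Condition on the first half, and consider the $\ell+1$ exchangeable pairs formed by the second half and $(c,g)$. Call one of them \emph{exposed} if this event holds when it serves as the test pair and the other $\ell$ serve as the second half. Exposed pairs are signed and have distinct contexts outside $A$. A block cannot contain $k+1$ of them, because each would then see $|A'\cap B|\ge k$. So the event has probability at most $Mk/(\ell+1)$. By \eqref{eq:ratios}, the term contributes at most $2\eps/9$.

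\emph{Second term.} Let $p_z$ be the probability that a draw from $\cP$ cites $z$, so that $\Pr[z\notin A]=(1-p_z)^\ell$. Let $Z=\bigcup_BZ_B$. Since $\kappa_B|\theta_z|\le1/\sqrt k$, the contribution is at most $k^{-1/2}\,\E\sum_{z\in Z}p_z$. Every element of $Z$ lies outside $A$ and is the context of a pair in the second half. These pairs are independent of $A$, so
\[
\E\sum_{z\in Z}p_z^2\le\ell\max_{0\le p\le1}p^2(1-p)^\ell\le\frac1\ell .
\]
As $|Z|\le Mk$, Cauchy--Schwarz gives $\E\sum_{z\in Z}p_z\le\sqrt{Mk/\ell}$. The contribution is at most $\sqrt{M/\ell}\le\eps/6$.

\emph{Third term.} Only contexts that are cited by $(c,g)$ and lie outside $A$ contribute. Their expected number is $\sum_zp_z(1-p_z)^\ell\le MN/\ell$. The contribution is at most
\[
\frac{2\rho\sqrt NM}\ell\le\frac{\sqrt kM}{2\ell}=\frac12\sqrt{\frac{Mk}\ell}\sqrt{\frac M\ell}\le\frac\eps{12}.
\]

\emph{Fourth term.} By \eqref{eq:kkt}, $|\ip e{u_z(c)}|\le\tau$ and $|\ip e{y(c)}|\le\tau\sqrt N$. The term is therefore at most
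\[
\tau\big(\rho\sqrt N+k\kappa_B+\rho\sqrt N\big)\le4\tau\rho\sqrt N\le\tau\sqrt k\le\frac\eps4
\]
in absolute value. The four bounds sum to less than $\eps$.
\end{proof}

Since the lemma controls an absolute value, Markov's inequality also gives error at most $100\eps$ with probability $0.99$. The lower bound thus does not depend on our having stated Definition~\ref{def:weak} in expectation.

\subsection{What the booster can learn}

Now draw the orthonormal systems independently for different contexts, each from the rotation-invariant distribution.

\begin{lemma}\label{lem:hide}
Suppose $MN\ge8n$. Consider a booster with $n$ examples that submits at most $P$ pairs in total to Algorithm~\ref{alg:trace}, in calls of any sizes. Its prediction $\hat x$ at the test context $c^\star$ satisfies
\[
\Pr\Big[\|\hat x-h^\star(c^\star)\|\ge\frac\rho\gamma\Big]\ge\frac14-2P(N+1)\exp(-d\tau^2/64).
\]
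\end{lemma}

\begin{proof}
Let $S$ consist of the training contexts, together with every block in which more than $N/4$ of the contexts are training contexts. Then $|S|\le4n$, so $c^\star\notin S$ with probability at least $1/2$. Condition on the training contexts, on $c^\star$ and on the booster's coins. Call the atom $u_z(c)$ \emph{known} if $z\in S$, and the atom $y(c)/\sqrt N$ \emph{known} if $c\in S$. The other atoms are \emph{hidden}.

\emph{A simulation.} Run the booster against a modified Algorithm~\ref{alg:trace} that solves \eqref{eq:lasso} over the known atoms only. In this run, every cited context lies in $S$, and so does the context of every signed pair. Hence $L\subseteq S$ in each call, and the returned hypothesis can be computed from the known atoms. The same is true of the training losses. Condition on all known atoms as well. The whole simulated run is now fixed.

Let $V_c$ be the span of the known atoms at $c$. Split a hidden atom at $c$ as $a=a^\parallel+a^\perp$, with $a^\parallel\in V_c$ and $a^\perp\perp V_c$. The conditional law of the system at $c$ is invariant under orthogonal maps that fix $V_c$ pointwise. So $a^\perp$ is uniform on a sphere of radius at most one in $V_c^\perp$. This subspace has dimension at least $d-N-1\ge d/2$.

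\emph{The parallel component.} We claim that $a^\parallel$ is a combination of known atoms whose coefficients have $\ell_1$ norm at most $3/4$. Let $B$ be the block of $c$ and $\varphi=|S\cap B|/N$. Since some atom at $c$ is hidden, $\varphi\le1/4$. We omit the argument $c$ from the vectors.
\begin{itemize}
\item Suppose $c\notin S$. A hidden $u_z$ is orthogonal to $V_c$. The hidden atom $y/\sqrt N$ has projection $\frac1N\sum_{z\in S\cap B}u_z$, whose coefficients have $\ell_1$ norm $\varphi$.
\item Suppose $c\in S$. An orthogonal basis of $V_c$ consists of the known $u_z$ and the vector $y'=y-N^{-1/2}\sum_{z\in S\cap B}u_z$, with $\|y'\|^2=2-\varphi$. Every hidden atom is some $u_{z'}$ with $z'\notin S$, and its projection is
\[
\frac{y'}{\sqrt N(2-\varphi)}=\frac1{2-\varphi}\Big(\frac y{\sqrt N}-\frac1N\sum_{z\in S\cap B}u_z\Big).
\]
The coefficients have $\ell_1$ norm $(1+\varphi)/(2-\varphi)\le5/7$.
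\end{itemize}
This proves the claim.

\emph{The simulation is exact with high probability.} Take a pair $(c,g)$ submitted in the simulated run, and let $e$ be the residual of its restricted problem. This is a fixed vector with $\|e\|\le1$, and $|\ip ea|\le\tau$ for every known atom $a$ at $c$. For a hidden atom $a$ at $c$, the claim and \eqref{eq:cap} give
\[
|\ip e{a^\parallel}|\le\frac{3\tau}4,\qquad\Pr\Big[|\ip e{a^\perp}|>\frac\tau4\Big]\le2\exp(-d\tau^2/64).
\]
Take a union bound over the submitted pairs and their hidden atoms. Except with probability $2P(N+1)\exp(-d\tau^2/64)$, every restricted solution, padded with zeros, satisfies \eqref{eq:kkt} for all atoms. It is then the unique solution of the full problem. On this event, induction over the calls shows that the real and simulated runs coincide.

\emph{The prediction.} Let $\tilde x$ be the output of the simulated run. If $c^\star\notin S$, then $s(c^\star)$ is orthogonal to $V_{c^\star}$, so its conditional law is symmetric. With conditional probability at least $1/2$ we thus have $\ip{\tilde x}{s(c^\star)}\le0$, and then
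\[
\|\tilde x-h^\star(c^\star)\|\ge\ip{h^\star(c^\star)-\tilde x}{s(c^\star)}\ge\rho/\gamma .
\]
Overall this happens with probability at least $1/4$. Subtracting the probability that the two runs differ proves the lemma.
\end{proof}

It remains to choose the parameters.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\rho=\min\{\gamma,r_3\}/40$. If $\rho\le\eps$, then $\min\{1,r_3/\gamma\}\le40\min\{1,r_2/\gamma\}$, and Theorem~\ref{thm:lower} gives the claim. So assume $\rho>\eps$, which implies $r_3=(\eps m/n)^{1/3}$. Set
\[
M=\Big\lfloor\frac{\eps^2m}{108}\Big\rfloor,\qquad
k=\Big\lceil\frac1{\eps\rho}\Big\rceil,\qquad
N=\Big\lfloor\frac k{16\rho^2}\Big\rfloor,\qquad
\tau=\frac\eps{4\sqrt k}.
\]
Then $k\le2/(\eps\rho)\le2/\eps^2$ and $2\le N\le1/(8\eps^4)$. Conditions \eqref{eq:basic} and \eqref{eq:params} hold, so by Lemma~\ref{lem:valid} every choice of the vectors gives a valid instance. Since $\rho\le r_3/40$,
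\[
MN\ge\frac{\eps^2m}{216}\cdot\frac1{32\eps\rho^3}=\frac{\eps m}{6912\rho^3}\ge8n.
\]
Apply Lemma~\ref{lem:hide} with $P=qm$. We have $\tau^2\ge\eps^4/32$ and $N+1\le\eps^{-4}\le m^2$. Hence
\[
2P(N+1)\exp(-d\tau^2/64)\le2qm^3\exp(-d\eps^4/2^{11})\le\frac{2qm^3}{(2qm)^4}\le\frac18 .
\]
Averaged over the vectors, the expected risk is at least $\rho/(8\gamma)$. Some fixed choice of the vectors therefore forces this risk. Since $F(h^\star)=0$, the theorem follows.
\end{proof}

\subsection{Application to learning curves}

A weak optimizer usually accepts samples of many sizes, and a booster could try to exploit this. One instance defeats all sizes up to $n$ at once.

\begin{corollary}\label{cor:curve}
Let $V\ge108$ and $n\ge V/\gamma^4$. Suppose the weak optimizer can be called with any sample size $m\le n$, and then has edge $\gamma$ and error $\sqrt{V/m}$. With unlimited calls, the optimal worst-case excess risk is
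\[
\Theta\big((V/n)^{1/3}/\gamma\big).
\]
With $q\ge n$ calls in dimension $d\ge C(n/V)^{3/2}\log(2qn)$, where $C$ is an absolute constant, it is
\[
\Theta\big((V/n)^{1/4}/\gamma\big).
\]
\end{corollary}

\begin{proof}
For the upper bounds, use Theorem~\ref{thm:upper} with $m=\lceil V^{1/3}n^{2/3}\rceil$ and Theorem~\ref{thm:fresh} with $m=\lceil\sqrt{Vn}\rceil$.

For the first lower bound, take $\rho=(V/n)^{1/3}\le\gamma$ in the proof of Theorem~\ref{thm:lower}. For every $m\le n$, the error \eqref{eq:memo} is at most $\sqrt{\rho^3n/m}=\sqrt{V/m}$.

For the second, use the construction of this section with
\[
\rho=\frac{(V/n)^{1/4}}{16},\quad M=\Big\lfloor\frac V{108}\Big\rfloor,\quad k=\lceil\rho^{-2}\rceil,\quad N=\Big\lfloor\frac k{16\rho^2}\Big\rfloor,\quad\tau=\frac{\sqrt{V/n}}{4\sqrt k}.
\]
Here $N=O(n/V)$ and $\tau^2=\Omega((V/n)^{3/2})$, so \eqref{eq:basic} holds for large $C$. On a call of size $m$, let $\eps=\sqrt{V/m}$. If $\eps>2\rho$, return the zero hypothesis. This is valid because $\|\gamma h^\star(c)\|=\sqrt2\rho$, and it reveals nothing. Otherwise run Algorithm~\ref{alg:trace}. In this case $k\le2/\rho^2\le4/(\eps\rho)$, and all of \eqref{eq:params} holds. Finally, $MN\ge V/(6912\rho^4)\ge8n$. For large $C$, Lemma~\ref{lem:hide} with $P=qn$ gives expected risk at least $\rho/(8\gamma)$.
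\end{proof}

\section{Boosting in Low Dimension}

The tracing optimizer needs many directions in which to hide. In fixed dimension, the rate of Theorem~\ref{thm:upper} can be attained efficiently. We round gradients to signed basis vectors and use the held-out score as a potential for random playout.

Let $e_1,\dots,e_d$ be the standard basis, and let $\xi_1,\dots,\xi_T$ be independent and uniform on $\{\pm e_1,\dots,\pm e_d\}$. Define
\[
U_t(v_1,\dots,v_t)=\E\,\Phi(v_1,\dots,v_t,\xi_{t+1},\dots,\xi_T).
\]
Given $v_{<t}=(v_1,\dots,v_{t-1})$, define $z_t\in\reals^d$ by
\[
z_{t,j}=\frac{U_t(v_{<t},e_j)-U_t(v_{<t},-e_j)}{2\gamma}.
\]
Two calls give an unbiased estimate of $z_{t,j}$ with absolute value at most $T/\gamma$. The point $z_t$ may lie far outside $\K$, which the extension \eqref{eq:ext} allows for.

\begin{algorithm}[h]
\caption{\textbf{BoRP} = Boosting by Random Playout}
\label{alg:playout}
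\begin{algorithmic}[1]
\STATE Input: weak optimizer $\W$, $n$ examples, a test context.
\STATE Place the test context at a uniformly random position $i\in[T]$.
\FOR{$t=1$ \textbf{to} $T$}
\STATE Compute $\hat z_t$ by averaging $\lceil dT^2/\eps^2\rceil$ independent estimates of each coordinate of $z_t$.
\STATE Set $x_t=\Pi_\K(\hat z_t)$. If $t=i$, return $x_t$.
\STATE Choose $g_t\in\ball$ with $2g_t\in\partial\hat f_t(\hat z_t)$.
\STATE Draw $v_t$ with $\Pr[v_t=\pm e_j]=(1\pm g_{t,j})/(2d)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:lowdim}
Algorithm~\ref{alg:playout} makes $O(d^2n^3/\eps^2)$ calls and has expected excess risk at most $6d\,r_2/\gamma$.
\end{theorem}

\begin{proof}
The number of calls is immediate. For the analysis, let the loop run through all $T$ rounds. Fix the examples and $h\in\CH(\cH)$. Conditional on everything before $v_t$ is drawn,
\[
\E v_t=\frac{g_t}d,\qquad\E\,U_t(v_{<t},v_t)=U_{t-1}(v_{<t})+\frac\gamma d\ip{g_t}{z_t}.
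\]
We have $U_T=\Phi$, and $U_0=0$ by the second part of Lemma~\ref{lem:score}. Telescoping and using the first part,
\[
\frac\gamma d\,\E\sum_t\ip{g_t}{z_t}=\E\,\Phi(v_1,\dots,v_T)\le\frac\gamma d\,\E\sum_t\ip{g_t}{h(c_t)}+2Tr_2 .
\]
The number of estimates ensures that $\E\|\hat z_t-z_t\|\le\eps/\gamma$. By \eqref{eq:ext} and convexity,
\[
\E\sum_t\big(f_t(x_t)-f_t(h(c_t))\big)\le2\,\E\sum_t\ip{g_t}{\hat z_t-h(c_t)}\le\frac{4dTr_2+2T\eps}\gamma .
\]
The claim follows from \eqref{eq:place}.
\end{proof}

Besides these calls, the algorithm uses $T$ projections, $T$ subgradients, and polynomially many arithmetic operations and evaluations of weak hypotheses.

\section{Conclusions}

We have found the minimax rate of black-box boosting for convex losses, and the strictly slower rate available to efficient boosters in high dimension. The fresh batches in the algorithm of Hazan and Singh are statistically unnecessary, yet avoiding them takes exponentially many calls. Any general guarantee that efficient boosting benefits from data reuse must therefore assume more, such as low dimension or a capacity bound on the weak hypotheses.

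Two questions remain open. One is the efficient rate for dimensions between a constant and $\eps^{-4}\log(2qm)$. The other concerns Algorithms~\ref{alg:heldout} and~\ref{alg:playout}, which call the weak optimizer at prediction time. We do not know whether an efficient booster in fixed dimension can attain the minimax rate while making all its calls during training.

\end{document}
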